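\documentclass[aps,prl,twocolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\exc}{exc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The cost of not overestimating entanglement in quantum state tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Density matrices reconstructed from finite data can show more entanglement than the measured system has. We determine how many copies are needed to report a state, accurate to $\eps$ in trace norm, for which no entanglement measure exceeds its true value. For two $d$-level systems the answer is $\Theta(d^5/\eps^2)$ with collective and $\Theta(d^7/\eps^2)$ with single-copy measurements, a factor $d$ more than for ordinary tomography. For $n$ qubits it is $10^n/\eps^2$ with collective and $28^n/\eps^2$ with Pauli measurements, up to factors polynomial in $n$, in place of $4^n/\eps^2$ and $10^n/\eps^2$. With fewer copies, every accurate scheme overestimates some entanglement measure on some state. The optimal rates are reached by adding explicitly computed noise to a standard estimate.
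\end{abstract}

\maketitle

\textit{Introduction.}---The number of copies needed for quantum state tomography (QST) is by now well understood. An error $\eps$ in trace norm in dimension $D$ takes of the order of $D^2/\eps^2$ copies if they are measured collectively~\cite{haah,ow}, and $D^3/\eps^2$ if they are measured one at a time~\cite{guta,keskin}. For $n$ individually measured qubits the rate is $10^n/\eps^2$, up to a factor $\sqrt n$~\cite{acharya}. These results control the size of the error, but not its direction.

The direction matters when the reconstructed state is used to quantify entanglement. The maximum-entropy principle can infer entanglement from data that admit a separable explanation~\cite{horodecki}. Schwemmer \textit{et al.}~\cite{schwemmer} found in simulations that maximum likelihood and least squares overestimate the negativity, even for separable states. They proved that every physical estimator is biased, and recommended a linear bound, fixed independently of the data, for each quantity of interest. Other remedies use likelihood ratios~\cite{blume} or optimize the quantity over a confidence region~\cite{regions}. All of these give a reliable answer to each question asked. They do not give the object that is usually published: a density matrix that a reader can insert into any entanglement measure. To our knowledge, the cost of obtaining such a matrix has not been studied.

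In this Letter we determine this cost for any number of parties and any local dimension, for collective and for local measurements. We construct estimators whose output can, with high confidence, be prepared from one copy of the true state by local operations and classical communication (LOCC). We then prove matching lower bounds for all reconstruction schemes. The price is a factor $d$ for two $d$-level systems, and it is exponential in the number of qubits. So the overestimation seen in Ref.~\cite{schwemmer} is not peculiar to the methods tested there.

\textit{Conservative state estimates.}---Consider $n\ge2$ parties with $d\ge2$ levels each, and put $D=d^n$. Separable always means fully separable. A channel is separable if it has Kraus operators that are tensor products over the parties, as every LOCC channel does. We write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

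The \emph{excess} of an estimate $\hat\varrho$ over the true state $\varrho$ is
\begin{equation}
\exc(\hat\varrho|\varrho)=\min_\Lambda\|\hat\varrho-\Lambda(\varrho)\|_1 ,
\end{equation}
where $\Lambda$ runs over the compact convex set of separable channels. To see its meaning, define for Hermitian $W$ with $\|W\|\le1$ (cf.\ Ref.~\cite{takagi})
\begin{equation}
M_W(\varrho)=\max_\Lambda\tr[W\Lambda(\varrho)]-\max_{\sigma\ \rm separable}\tr(W\sigma).
\label{eq:MW}
\end{equation}
This is an entanglement measure in the usual sense~\cite{vidal}. It is convex, nonnegative and zero on separable states. It does not increase on average under separable measurements, since the outcome may be used to choose $\Lambda$. It is also $1$-Lipschitz in trace norm. We have
\begin{equation}
\exc(\hat\varrho|\varrho)=\max_{\|W\|\le1}\,[M_W(\hat\varrho)-M_W(\varrho)],
\label{eq:dual}
\end{equation}
where ``$\ge$'' follows from monotonicity and the Lipschitz property, and ``$\le$'' from the minimax theorem. We call $\hat\varrho$ \emph{conservative} if its excess is zero. By Eq.~\eqref{eq:dual}, any estimate that overestimates no entanglement measure is conservative.

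A \emph{collective} scheme may apply any measurement to $\varrho^{\otimes N}$. A \emph{single-copy} scheme measures the copies one after another, possibly adaptively. It is \emph{local} if all its measurement operators are separable, as in Pauli tomography. We label collective schemes by $a=1$ and local schemes by $a=2$, and set
\begin{equation}
\kappa_a=1+(d^2-1)(d+1)^a\ \ge d^{2+a}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $N_a$ be the least number of copies with which a scheme of type $a$ returns, for every $\varrho$ and with probability at least $2/3$, a conservative estimate with $\|\hat\varrho-\varrho\|_1\le\eps$. There are absolute constants $C$ and $\eps_0>0$ such that for all $n,d\ge2$ and $0<\eps\le\eps_0$,
\begin{equation}
\frac{1}{Cn^C}\,\frac{\kappa_a^n}{d\,\eps^2}\le N_a\le Cn\,\frac{\kappa_a^n}{d\,\eps^2}.
\label{eq:main}
\end{equation}
The upper bound is attained by estimates of the form
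\begin{equation}
\hat\varrho=p\varrho+(1-p)\sigma,\qquad\sigma\ \text{separable},
\label{eq:mix}
\end{equation}
with $p\ge1-\eps/2$. For qubits and $a=2$ it is attained with the standard Pauli settings.
\end{theorem}

Table~\ref{tab} lists the main cases. A state of the form \eqref{eq:mix} is reachable from $\varrho$ by LOCC. It therefore overestimates no LOCC monotone, for any grouping of the parties. This includes measures that are not convex or not known to be continuous, such as the distillable entanglement. Moreover, every convex function $g$ obeys $g(\hat\varrho)\le\max\{g(\varrho),\max_{\sigma\,\rm sep}g(\sigma)\}$. So any fidelity, witness value or quantum Fisher information of $\hat\varrho$ that exceeds its separable limit is a lower bound on the true value, even if the quantity is selected after seeing the data.

\begin{table}
\caption{Number of copies, times $\eps^2$. The rates hold up to constants for two parties and up to factors polynomial in $n$ for qubits.}
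\label{tab}
\begin{ruledtabular}
\begin{tabular}{llcc}
system & measurement & ordinary & conservative\\ \hline
$d\times d$ & collective & $d^4$ & $d^5$\\
$d\times d$ & single-copy or local & $d^6$ & $d^7$\\
$n$ qubits & collective & $4^n$ & $10^n$\\
$n$ qubits & local or Pauli & $10^n$ & $28^n$
\end{tabular}
\end{ruledtabular}
\end{table}

The extra cost comes from protecting all measures at once. For one fixed continuous measure it suffices to report its minimizer in a confidence ball of radius $\eps/2$. For two parties we can also say how much is gained by tolerating some excess.

\begin{theorem}\label{thm:two}
Let $n=2$, $0<\eps\le\eps_0$ and $0\le\xi\le\eps$. To achieve $\|\hat\varrho-\varrho\|_1\le\eps$ and $\exc(\hat\varrho|\varrho)\le\xi$ with probability $2/3$ for every $\varrho$, the necessary and sufficient number of copies is, up to absolute constants,
\begin{equation}
\frac{d^4}{(\xi+\eps/\sqrt d)^2}\qquad\text{and}\qquad\frac{d^6}{(\xi+\eps/\sqrt d)^2}
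\end{equation}
for collective and for single-copy schemes, respectively. Local schemes attain the second rate.
\end{theorem}

Thus the worst-case overestimate is of the order of the entire statistical error of optimal tomography, unless one accepts a total error that is about $\sqrt d$ times larger.

\textit{Reconstruction with added noise.}---To obtain Eq.~\eqref{eq:mix}, we add noise to a raw estimate until its difference from $\varrho$ is separable. Combining the separable ball of Ref.~\cite{gurvits} with the Hilbert--Schmidt error bound of Ref.~\cite{ow} does this with $O(d^6/\eps^2)$ copies for two parties and collective measurements. To reach the optimal rate we use an expansion in product states, in the spirit of Ref.~\cite{braunstein}, on all parties but the last.

Fix a weighted projective 2-design on $\mathbb C^d$. By Carath\'eodory's theorem $d^4$ points suffice, and for qubits we take the six Pauli eigenstates. Let $k=n-1$, let $x=x_1\otimes\dots\otimes x_k$ be a product of projectors from the design, and let $\E_x$ be the average over such products. Define
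\begin{equation}
F_x=\bigotimes_i[(d+1)x_i-\openone],\quad \Delta_x=\tr_{1\dots k}[(F_x\otimes\openone)\Delta].
\end{equation}
For one party, $\tr F_x=1$ and $\tr F_x^2=r:=d^2+d-1=\kappa_1/d$.

\begin{lemma}\label{lem:cert}
Let $\Delta$ be Hermitian, and let $B_x$ be operators on the last party with $\Delta_x+B_x\ge0$ for all $x$. Put $S=d^k\,\E_x[x\otimes B_x]$. Then $\Delta+S$ is a nonnegative multiple of a separable state.
\end{lemma}

\begin{proof}
For one party the design property reads
\begin{equation}
d\,\E_x[x\tr(xA)]=(A+\openone\tr A)/(d+1),
\label{eq:design}
\end{equation}
so $d\,\E_x[x\tr(F_xA)]=A$. Applying this to the first $k$ parties gives $\Delta+S=d^k\,\E_x[x\otimes(\Delta_x+B_x)]$.
\end{proof}

For a failure probability $\eta$ put $t=\log(10\,d^{4k}9^{2d}/\eta)$.

In the local scheme each party measures in an independent Haar-random basis. For qubits one may instead repeat each of the $3^n$ Pauli settings equally often. With $y^{(j)}$ the product of the $n$ projectors observed on copy $j$, linear inversion gives the unbiased estimate $\hat\varrho_{\rm LIN}=N^{-1}\sum_jF_{y^{(j)}}$. Let $f_x(y)=\prod_{i\le k}\tr(F_{x_i}F_{y_i})$, and let $\hat v_x$ be the sample mean of $f_x^2$. With $S$ as in Lemma~\ref{lem:cert}, we set
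\begin{align}
B_x&=11\Big(\sqrt{\hat v_xt/N}+r^kd\,t/N\Big)\openone,\nonumber\\
\hat\varrho_{\rm LOC}&=(\hat\varrho_{\rm LIN}+S)/(1+\tr S).
\label{eq:loc}
\end{align}
If this is not a state, we return $\openone/D$.

In the collective scheme we convert the copies into copies of a random purification~\cite{purify}, apply Hayashi's pure-state measurement~\cite{hayashi}, and trace out the purifying system. For the resulting state $\tilde\varrho$ and $\eps'=\eps/6$ we return
\begin{equation}
\hat\varrho_{\rm COL}=\frac{\tilde\varrho+\eps'\Psi(\tilde\varrho)+\eps'\openone/D}{1+2\eps'} .
\label{eq:col}
\end{equation}
Here $\Psi$ applies the depolarizing channel $A\mapsto[(d-1)A+d\,\openone\tr A]/r$ to each of the first $k$ parties.

\begin{proposition}\label{prop:upper}
Let $0<\eps,\eta<1$. For every $\varrho$, each of the following holds with probability at least $1-\eta$.

(i) For any $N$, the estimate $\hat\varrho_{\rm LOC}$ has the form \eqref{eq:mix}. If $N\ge C\kappa_2^kd^2t/\eps^2$, then $p\ge1-\eps/2$.

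(ii) If $N\ge C\kappa_1^kd\,t/\eps^2$, the estimate $\hat\varrho_{\rm COL}$ has the form \eqref{eq:mix} with $p\ge1-\eps/2$.
\end{proposition}

The proof is given in SM\,1 and SM\,2 of the Supplemental Material. Equation~\eqref{eq:mix} implies $\|\hat\varrho-\varrho\|_1\le2(1-p)$, and $t\le Cnd$ for $\eta=1/3$. This yields the upper bound in Theorem~\ref{thm:main}. For Theorem~\ref{thm:two} one uses either these schemes or ordinary tomography with error $\xi$, whichever is cheaper (see SM\,1). Note that Eq.~\eqref{eq:loc} is safe at every sample size and requires no separability test.

\textit{Unavoidable overestimation.}---LOCC can do much more than mix in separable states, so a lower bound must exclude all other conversions. Generic multipartite pure states are known to admit almost no exact conversions~\cite{sauerwein}. We need a quantitative statement of this kind for mixed states.

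Let $\tau=\tr/D$ and $|A|_2^2=\tau(A^\dagger A)$. For each party fix a Hermitian operator basis that contains $\openone$ and is orthonormal for the normalized trace. The tensor products $P$ of these elements are orthonormal for $\tau$. The weight $|P|$ counts the factors different from $\openone$. Let $V_w$ be the real span of the $P$ of weight $w$, and put
\begin{equation}
m=\dim V_w=\tbinom nw(d^2-1)^w,\qquad\gamma=(d+1)^{-w/2}.
\end{equation}
Since $\sum_wm\gamma^{-2a}=\kappa_a^n$, we fix the $w$ with the largest term, so that
\begin{equation}
m\gamma^{-2a}\ge\kappa_a^n/(n+1).
\label{eq:w}
\end{equation}
Perturbations of high weight were also used in Ref.~\cite{acharya}.

For a channel with Kraus operators $K$, the entanglement infidelity $q(\Lambda)=1-\sum_K|\tau(K)|^2$ measures the distance from the identity channel. In particular (SM\,4),
\begin{equation}
\|\Lambda(A)-A\|_1\le3D\sqrt{q(\Lambda)}\,\|A\|.
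\label{eq:close}
\end{equation}

\begin{proposition}[Rigidity]\label{prop:rigid}
There are absolute constants $D_0,C_0$ with the following property. For $D\ge D_0$ there exist a state $\varrho_0\ge3\openone/(4D)$, a subspace $V\subseteq V_w$ of dimension at least $m/2$, and a closed convex set $\mathcal K\subset V$, such that all separable channels $\Lambda$ and all $G\in\mathcal K$ obey $\|G\|\le C_0$ and
\begin{align}
q(\Lambda)&\le C_0\|\Lambda(\varrho_0)-\varrho_0\|_1,\label{eq:r1}\\
|\tr G[\Lambda(\varrho_0)-\varrho_0]|&\le\Gamma q(\Lambda),\quad\Gamma=C_0n^{C_0}\gamma\sqrt d .\label{eq:r2}
\end{align}
If $E_i$ is an orthonormal basis of $V$ and $g_i$ are independent standard Gaussians, then $m^{-1/2}\sum_ig_iE_i$ lies in $\mathcal K$ with probability at least $1/2$. Moreover, $\Gamma\to0$ and $m\to\infty$ as $D\to\infty$, uniformly in $n$ and $d$.
\end{proposition}

The proof is in SM\,3 and SM\,4. In words, a separable channel that nearly fixes $\varrho_0$ is close to the identity, and it is very inefficient at moving $\varrho_0$ in a typical direction of $V$. Consider now the states
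\begin{equation}
\varrho_G=\varrho_0+\delta G/D,\qquad G\in\mathcal K,
\end{equation}
which obey $\varrho_G\ge\openone/(2D)$ for $\delta\le1/(4C_0)$. Two typical such states have no common conservative estimate with error much smaller than $\delta/\Gamma$.

\begin{lemma}\label{lem:pair}
Let $D$ be larger, and $\eps,\delta$ be smaller, than suitable absolute constants, and let $\xi\le\eps$. Suppose that $G_1,G_2\in\mathcal K$ with $|G_1-G_2|_2^2\ge1/10$, and that one $\hat\varrho$ has error at most $\eps$ and excess at most $\xi$ for both $\varrho_{G_1}$ and $\varrho_{G_2}$. Then $\delta\le C_1(\Gamma\eps+\xi)$ with an absolute constant $C_1$.
\end{lemma}

\begin{proof}
Write $\varrho_j=\varrho_{G_j}$. Choose separable channels with $\|\Lambda_j(\varrho_j)-\hat\varrho\|_1\le\xi$, and put $q_j=q(\Lambda_j)$. Then $\|\Lambda_j(\varrho_j)-\varrho_j\|_1\le2\eps$, and hence $\|\Lambda_j(\varrho_0)-\varrho_0\|_1\le2\eps+2C_0\delta$. By Eq.~\eqref{eq:r1}, $q_j\le C(\eps+\delta)$. For $X=G_1-G_2$, Eqs.~\eqref{eq:r2} and \eqref{eq:close} give
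\[
|\tr X[\Lambda_j(\varrho_j)-\varrho_j]|\le2\Gamma q_j+6C_0^2\delta\sqrt{q_j}.
\]
Also $\|\Lambda_1(\varrho_1)-\Lambda_2(\varrho_2)\|_1\le2\xi$ and $\tr X(\varrho_1-\varrho_2)=\delta|X|_2^2$. Therefore
\[
\delta/10\le4C_0\xi+C\Gamma(\eps+\delta)+C\delta\sqrt{\eps+\delta}.
\]
The terms $C\Gamma\delta$ and $C\delta\sqrt{\eps+\delta}$ are each at most $\delta/40$ under the assumptions, and the claim follows.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm:main} and \ref{thm:two}]
For bounded $D$ both claims reduce to $N\ge c/\eps^2$, which is needed already to estimate the bias of a coin. So let $D$ be large and put $\delta=2C_1(\Gamma\eps+\xi)$. For small $\eps_0$, Lemma~\ref{lem:pair} applies.

Let $\pi$ be the Gaussian distribution of Proposition~\ref{prop:rigid}, conditioned on $\mathcal K$. Draw $G_1$ from $\pi$, run the scheme on $\varrho_{G_1}$, and let $\mathcal Y$ be the full record, including $\hat\varrho$. Then draw $G_2$ from the posterior distribution given $\mathcal Y$. If the average success probability is $u$, the estimate succeeds for both $\varrho_{G_1}$ and $\varrho_{G_2}$ with probability $\E[\Pr(\text{success}|\mathcal Y)^2]\ge u^2$. By Lemma~\ref{lem:pair} and the choice of $\delta$, this forces $|G_1-G_2|_2^2<1/10$.

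For independent draws from $\pi$, that event has probability at most $e^{-m/4}$ (SM\,5). Data processing for the relative entropy therefore bounds the mutual information from below,
\begin{equation}
u^2m/4-\log2\le I(G_1;G_2)\le I(G_1;\mathcal Y).
\label{eq:fano}
\end{equation}
On the other hand, we show in SM\,5 that
\begin{equation}
I(G_1;\mathcal Y)\le N\delta^2\times
\begin{cases}1&\text{collective},\\ \gamma^2&\text{local},\\ D/m&\text{single-copy}.\end{cases}
\label{eq:info}
\end{equation}
For $u\ge2/3$ this gives $N\ge c\,m\gamma^{2-2a}/\delta^2$. If $\xi=0$, then $\delta^2\le Cn^C\gamma^2d\,\eps^2$, and Eq.~\eqref{eq:w} proves Theorem~\ref{thm:main}.

If $n=2$, then $w=2$, $m=(d^2-1)^2$ and $\delta\le C(\xi+\eps/\sqrt d)$. The first and third cases of Eq.~\eqref{eq:info} give $N\ge c\,d^4/\delta^2$ and $N\ge c\,d^6/\delta^2$, which proves Theorem~\ref{thm:two}.
\end{proof}

The value $2/3$ is not essential. By Eqs.~\eqref{eq:fano} and \eqref{eq:info}, $u\to0$ when $D\to\infty$ and $N$ is a vanishing fraction of the lower bound. An accurate scheme then overestimates some $M_W$ in almost every run on the states $\varrho_G$.

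\textit{Conclusion.}---Tomography can deliver one density matrix that is safe for all entanglement measures, and we have determined the number of copies that this takes. The extra factor is $d$ for two parties. For $n$ qubits it is $2.5^n$ with collective and $2.8^n$ with Pauli measurements, up to polynomial factors. It reflects how weakly product states respond to a typical statistical error, as quantified by $\gamma\sqrt d$. No other use of LOCC improves on simply mixing with separable states.

We have not optimized the constants or the power of $n$. The lower bounds concern the worst case over states and over the measures \eqref{eq:MW}. It remains open whether fewer copies suffice if only additive measures have to be protected. When only a few quantities are of interest, bounding them directly as in Ref.~\cite{schwemmer} avoids the extra cost.

\appendix
\section{Supplemental Material}
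\section{SM\,1: Reconstruction from local measurements}

We prove Proposition~\ref{prop:upper}(i). Fix a $1/4$-net $\mathcal N$ of the unit sphere of $\mathbb C^d$ with at most $9^{2d}$ points. Every Hermitian $A$ obeys $\|A\|\le2\max_{b\in\mathcal N}|\langle b|A|b\rangle|$~\cite{vershynin}. By the choice of $t$, we can afford ten events of probability $e^{-t}$ for each pair $(x,b)$.

Let $\Delta=\hat\varrho_{\rm LIN}-\varrho$. Then $\langle b|\Delta_x|b\rangle$ is the centered sample mean of the independent variables $f_x(y)\langle b|F_{y_n}|b\rangle$. We have $|f_x|\le r^k$ and $|\langle b|F_{y_n}|b\rangle|\le d$.

Conditioned on the other outcomes, the second moment of $\langle b|F_{y_n}|b\rangle$ is at most $7$. For qubits this is trivial. For Haar-random bases, H\"older's inequality bounds it by
\[
1+(d+1)^2d\!\int\!|\langle b|y\rangle|^6dy=1+\frac{6(d+1)}{d+2}.
\]
Let $v_x=\E\hat v_x$. Bernstein's inequality and the net give, for all $x$,
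\[
\|\Delta_x\|\le2\sqrt{14v_xt/N}+\tfrac83r^kd\,t/N .
\]
The lower tail bound for sums of independent variables in $[0,r^{2k}]$ gives $\hat v_x\ge v_x-\sqrt{2r^{2k}v_xt/N}$, and hence $v_x\le2\hat v_x+2r^{2k}t/N$. With probability at least $1-\eta$ all these bounds hold, and then $\Delta_x+B_x\ge0$. By Lemma~\ref{lem:cert},
\[
\hat\varrho_{\rm LOC}=[\varrho+(\Delta+S)]/(1+\tr S)
\]
has the form \eqref{eq:mix} with $p=1/(1+\tr S)$.

It remains to bound $\tr S$. For one party, $\tr(F_xF_y)=\tr(xA)$ with $A=(d+1)F_y-\openone$. Equation~\eqref{eq:design} gives
\[
\E_x[\tr(F_xF_y)]^2=\frac{\tr A^2+(\tr A)^2}{d(d+1)}=\frac{d^3+2d^2-2}{d}=\frac{\kappa_2}{d^2}.
\]
So $\E_x\hat v_x=(\kappa_2/d^2)^k$ for every data set, and by concavity
\[
\tr S\le11\Big(\sqrt{\kappa_2^kd^2t/N}+\kappa_1^kd^2t/N\Big).
\]
This is at most $\eps/2$ for the stated $N$, which proves the claim.

For Theorem~\ref{thm:two} we also need ordinary tomography with error $\xi$, which suffices because $\exc(\hat\varrho|\varrho)\le\|\hat\varrho-\varrho\|_1$. Collectively it takes $O(d^4/\xi^2)$ copies~\cite{haah,ow}. For the local scheme with $n=2$ we have $\E\tr\Delta^2\le r^2/N$, so $\E\|\Delta\|_1\le dr/\sqrt N$. Passing to the nearest state at most doubles the error, so $O(d^6/\xi^2)$ copies suffice.

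\section{SM\,2: Reconstruction from collective measurements}

We prove Proposition~\ref{prop:upper}(ii). There is a channel that maps $\varrho^{\otimes N}$ to the average of $|\psi\rangle\langle\psi|^{\otimes N}$ over uniformly random purifications $\psi\in\mathbb C^D\otimes\mathbb C^D$ of $\varrho$~\cite{purify}. We may therefore condition on $\psi$.

Hayashi's measurement returns a unit vector $\phi$ with density proportional to $|\langle\phi|\psi\rangle|^{2N}$. This is the direction of a standard complex Gaussian vector whose law is reweighted by the $2N$th power of the modulus of its $\psi$ component. Hence, up to a phase, $\phi$ is the direction of
\[
\psi+z,\qquad z=g/\sqrt\Theta ,
\]
where $g$ is a standard complex Gaussian vector in $\psi^\perp$ and $\Theta$ is an independent Gamma variable of shape $N+1$.

Put $\lambda=\eps'/r^k$ and $\mu=\eps'/D$. The assumption on $N$ reads
\begin{equation}
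N\ge\frac{Ct}{\lambda\mu}=\frac{Cr^kDt}{\eps'^2}.
\label{eq:Ncol}
\end{equation}
Note that $r^k\ge D$. Except with probability $2e^{-t}$ we have $\Theta\ge N/2$ and $\|g\|^2\le C(D^2+t)$, so that $\|z\|^2\le\eps'$.

Let $\varrho'=(1+\|z\|^2)\tilde\varrho$ be the reduced operator of $\psi+z$. We apply Lemma~\ref{lem:cert} with $\Delta=\varrho'-\varrho$ and
\[
B_x=\lambda\tr_{1\dots k}[(F_x^2\otimes\openone)\varrho']+\mu\openone .
\]
For one party $F_x^2=(d^2-1)x+\openone$, so Eq.~\eqref{eq:design} gives $S=\eps'\Psi(\varrho')+\eps'\openone/D$.

For $b\in\mathbb C^d$ let $Q_b=F_x\otimes|b\rangle\langle b|$ and $Q_b'=F_x^2\otimes|b\rangle\langle b|$, extended by the identity on the purifying system. Define the positive definite matrix
\[
A_x=\tfrac\lambda2\tr_{1\dots k}[(F_x^2\otimes\openone)\varrho]+\tfrac\mu2\openone .
\]
Using $\langle\psi+z|Q_b'|\psi+z\rangle\ge\frac12\langle\psi|Q_b'|\psi\rangle-\langle z|Q_b'|z\rangle$, we find
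\begin{align}
\langle b|\Delta_x+B_x|b\rangle\ge{}&\big[2\,{\rm Re}\langle\psi|Q_b|z\rangle+\langle b|A_x|b\rangle\big]\nonumber\\
&+\big[\langle z|Q_b-\lambda Q_b'|z\rangle+\tfrac\mu2\|b\|^2\big].
\label{eq:brackets}
\end{align}
All terms are Hermitian forms in $b$. We show that both brackets are nonnegative.

For the first bracket take $b\in A_x^{-1/2}\mathcal N$, so that $\langle b|A_x|b\rangle=1$. The inequality of arithmetic and geometric means gives
\[
\|Q_b\psi\|^2=\|b\|^2\langle\psi|Q_b'|\psi\rangle\le1/(\lambda\mu).
\]
So $2\,{\rm Re}\langle\psi|Q_b|g\rangle$ is Gaussian with variance at most $2/(\lambda\mu)$. By Eq.~\eqref{eq:Ncol}, $|2\,{\rm Re}\langle\psi|Q_b|z\rangle|\le1/2$ except with probability $2e^{-t}$. The net bound then makes the first bracket nonnegative for all $b$.

For the second bracket take $b\in\mathcal N$ and put $Y=Q_b-\lambda Q_b'$, acting on $\mathbb C^D\otimes\mathbb C^D$. Since $\lambda\|F_x\|=\lambda d^k\le1$,
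\[
\|Y\|\le2d^k,\qquad\tr Y^2\le4Dr^k,\qquad|\tr Y|\le D .
\]
Compression to $\psi^\perp$ preserves the first two bounds and changes the trace by at most $\|Y\|$. Bernstein's inequality for weighted sums of exponential variables~\cite{vershynin} gives, except with probability $2e^{-t}$,
\[
|\langle g|Y|g\rangle|\le D+C\big(\sqrt{Dr^kt}+d^kt\big)\le Cr^kt .
\]
By Eq.~\eqref{eq:Ncol}, $|\langle z|Y|z\rangle|\le\mu/4$. The net bound makes the second bracket nonnegative for all $b$.

Thus, with probability at least $1-\eta$, the operator $\varrho'-\varrho+\eps'\Psi(\varrho')+\eps'\openone/D$ is a nonnegative multiple of a separable state. Dividing by $1+\|z\|^2$ and adding a nonnegative multiple of $\openone$ shows that $\hat\varrho_{\rm COL}$ has the form \eqref{eq:mix} with
\[
p=[(1+\|z\|^2)(1+2\eps')]^{-1}\ge1-3\eps'=1-\eps/2 .
\]

\section{SM\,3: Random operators on product states}

Here $A\lesssim B$ means $A\le Cn^CB$. Since $n\le\log_2D$, any quantity that is $\lesssim D^{-c}$ tends to zero as $D\to\infty$.

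We first collect consequences of Eq.~\eqref{eq:w}. From $\kappa_a\ge(d^2-1)(d+1)^a$ and $d^2-1\ge d^{3/2}$, and from $m\le D^2$ and $\kappa_a\ge d^{2+a}$, we get
\begin{equation}
m\ge\frac{D^{3/2}}{n+1},\qquad\gamma^2\le\frac{n+1}{D}.
\label{eq:sizes}
\end{equation}
As $d\le\sqrt D$, this shows that $\Gamma\to0$ and $m\to\infty$, and that $w\ge2$ for large $D$.

For one party, completeness of the basis gives $\sum_PPAP=d\,\openone\tr A$. Hence $\sum_{|P|=w}P^2=m\openone$, and for product unit vectors $x,y$,
\begin{align}
\sum_{|P|=w}\langle x|P|x\rangle^2&=\tbinom nw(d-1)^w=m\gamma^2,\label{eq:diag}\\
\sum_{|P|=w}|\langle x|P|y\rangle|^2&\le\tbinom nwd^w\le m\gamma^2\Big(\frac d{d-1}\Big)^n.\label{eq:off}
\end{align}
Define
\begin{gather*}
\omega(X)=\sup_x|\langle x|X|x\rangle|,\qquad\nu(X)=\sup_{x,y}|\langle x|X|y\rangle|,\\
\beta(X,Y)=\sup_{K,K'}|\tau(XKYK'^\dagger)| ,
\end{gather*}
where $x,y$ are product unit vectors and $K,K'$ are product operators with $|K|_2,|K'|_2\le1$. Write $|A|_1=\|A\|_1/D$. A product operator $A$ has a singular value decomposition into product vectors, so
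\begin{equation}
|\tau(XA)|\le\nu(X)|A|_1 .
\label{eq:prod}
\end{equation}
If all factors of $A$ are Hermitian, $\nu$ can be replaced by $\omega$. For $K,K'$ as above, the operators $KK^\dagger/D$ and $K'K'^\dagger/D$ are subnormalized mixtures of pure product states. Therefore
\begin{equation}
|K'^\dagger XK|_2^2=\tau(X^\dagger K'K'^\dagger XKK^\dagger)\le D\,\nu(X)^2 .
\label{eq:sandwich}
\end{equation}

We use a standard net estimate, as in the study of the mean width of the separable states~\cite{aubrun}. Let $\Phi$ be a centered Gaussian process that is real-multilinear in $2n$ arguments. Suppose that each argument ranges over a Euclidean unit ball of dimension $h$, and that $\E|\Phi|^2\le v^2$ throughout. Replacing the arguments one by one by points of a $1/(4n)$-net shows that $\sup|\Phi|$ is at most twice the maximum over $(1+8n)^{2nh}$ points. Hence
\begin{equation}
\E\sup|\Phi|\lesssim v\sqrt h .
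\label{eq:net}
\end{equation}
The same bound with $h=2d$ holds for $\omega(X)$ with $X$ Gaussian and Hermitian. For this one uses $1/(2n)$-nets of pure states in trace norm, and the version of Eq.~\eqref{eq:prod} with $\omega$.

Let $z_P,g_P$ be independent standard Gaussians, and put
\[
Z=\frac1D\sum_{P\ne\openone}z_PP,\qquad G_0=\frac1{\sqrt m}\sum_{|P|=w}g_PP .
\]
By Ref.~\cite{bbvh}, a Gaussian sum $\sum_ig_iA_i$ of Hermitian $D\times D$ matrices has expected norm at most $C[\,\|\sum_iA_i^2\|^{1/2}+v_*(\log D)^{3/2}]$, where $v_*^2=\sup_{\tr M^\dagger M\le1}\sum_i|\tr(A_iM)|^2$. Here $v_*^2$ equals $1/D$ for $Z$ and $D/m$ for $G_0$. With Eq.~\eqref{eq:sizes},
\begin{equation}
\E\|Z\|\le C,\qquad\E\|G_0\|\le C .
\label{eq:norms}
\end{equation}

For every fixed $A$ we have $\E|\tau(ZA)|^2\le|A|_2^2/D^2$. Equations~\eqref{eq:sandwich} and \eqref{eq:net} then give, for fixed $X$,
\begin{equation}
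\E\,\nu(ZX)\lesssim\|X\|\sqrt{\frac dD},\qquad\E\,\beta(X,Z)\lesssim\frac{d\,\nu(X)}{\sqrt D}.
\label{eq:Z}
\end{equation}
In particular $\E\,\nu(Z)\lesssim D^{-1/4}$. Equations~\eqref{eq:diag}, \eqref{eq:off} and \eqref{eq:net} give
\[
\E\,\omega(G_0)\lesssim\gamma\sqrt d,\qquad\E\,\nu(G_0)\lesssim\gamma\sqrt d\,\Big(\frac d{d-1}\Big)^{n/2}.
\]
Since $d/(d-1)^{n/2}\le2$, it follows that
\begin{equation}
\E\,\beta(G_0,Z)\lesssim\gamma\sqrt d\,\frac d{(d-1)^{n/2}}\lesssim\gamma\sqrt d .
\label{eq:beta}
\end{equation}

Finally we need the sesquilinear form
\[
Q_Z(L,L')=\tau(ZLZL'^\dagger)-\tau(Z^2L'^\dagger L).
\]
For traceless $L,L'$, the identity $\sum_PPAP=D^2\tau(A)\openone$ gives $\E Q_Z(L,L')=-\tau(L'^\dagger L)$. Let $\zeta(Z)$ be the supremum of $|Q_Z-\E Q_Z|$ over product operators with $|L|_2,|L'|_2\le1$.

By Jensen's inequality, $\E\zeta\le\E\sup|Q_Z-Q_{Z'}|$ for an independent copy $Z'$. Write $Z,Z'=(U\pm U')/\sqrt2$ with independent copies $U,U'$ of $Z$. Then $Q_Z-Q_{Z'}$ is the sum of $\tau(ULU'L'^\dagger)-\tau(UU'L'^\dagger L)$ and the same expression with $U$ and $U'$ exchanged. Equations~\eqref{eq:prod}, \eqref{eq:norms} and \eqref{eq:Z} yield
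\begin{equation}
\E\zeta\le2\,\E[\beta(U,U')+\nu(UU')]\lesssim\sqrt{d/D}\le D^{-1/4}.
\label{eq:zeta}
\end{equation}

\section{SM\,4: Rigidity under separable channels}

Write each Kraus operator of a channel $\Lambda$ as $K=\alpha\openone+L$ with $\alpha=\tau(K)$. Then $\sum_K|K|_2^2=1$ and $q=q(\Lambda)=\sum_K|L|_2^2$. We have
\[
\Lambda(A)-A=\sum_K(LAK^\dagger+\alpha AL^\dagger)-qA .
\]
The H\"older and Cauchy--Schwarz inequalities bound the norm $|\cdot|_1$ of the right side by $(2\sqrt q+q)\|A\|$. This proves Eq.~\eqref{eq:close}.

We turn to Proposition~\ref{prop:rigid}. By Markov's inequality we can fix a realization of $Z$ for which each of $\|Z\|$, $\nu(Z)$, $\zeta(Z)$ and $\E_{G_0}\beta(G_0,Z)$ is at most five times its mean. By Eq.~\eqref{eq:norms} there is an absolute constant $s\in(0,1]$ such that $H=sZ$ obeys $\|H\|\le1/4$. Put
\[
\varrho_0=(\openone+H)/D .
\]
Let $V$ consist of all $X\in V_w$ with $\tau(XPH)=0$ for every $P$ of weight at most one. These are at most $2nd^2\le2nD$ real conditions. By Eq.~\eqref{eq:sizes}, $\dim V\ge m/2$ for large $D$.

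\textit{Expansion of a product operator.}---All estimates below are homogeneous in $K$. So let $K=\bigotimes_iK_i$ with $K_i=\alpha_i\openone+A_i$, where $A_i$ is traceless and $K_i$ has unit norm for the normalized trace. Put $\ell=|L|_2$. Then $\ell^2=1-\prod_i|\alpha_i|^2$, so each $A_i$ has norm at most $\ell\le1$. Sorting the terms of $K$ by the position of the first, or the first two, factors $A_i$ gives
\begin{equation}
L=\sum_iL_i=L^{(1)}+\sum_{i<j}R_{ij}.
\label{eq:expand}
\end{equation}
Here $L^{(1)}$ is a combination of operators of weight one, and $L_i$ and $R_{ij}$ are traceless product operators with $|L_i|_2\le\ell$ and $|R_{ij}|_2\le\ell^2$. Explicitly, $L_i$ has the factors $\alpha_l\openone$ for $l<i$, the factor $A_i$ at position $i$, and the factors $K_l$ for $l>i$.

\textit{Proof of Eq.~\eqref{eq:r1}.}---Since $\sum_KK^\dagger K=\openone$,
\[
\tr H[\Lambda(\varrho_0)-\varrho_0]=\sum_K\big\{\tau(H[K,K^\dagger])+s^2Q_Z(K,K)\big\}.
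\]
Both terms are unchanged when a multiple of $\openone$ is added to $K$, so we may replace $K$ by $L$. By Eqs.~\eqref{eq:prod} and \eqref{eq:expand}, each summand is at most
\[
-s^2\ell^2+n^2\ell^2[2s\,\nu(Z)+s^2\zeta(Z)].
\]
By Eqs.~\eqref{eq:Z} and \eqref{eq:zeta}, this is at most $-s^2\ell^2/2$ for large $D$. Summing over $K$ gives
\[
s^2q/2\le\|H\|\,\|\Lambda(\varrho_0)-\varrho_0\|_1 .
\]

\textit{Proof of Eq.~\eqref{eq:r2}.}---Let $X\in V$. Then $\tr(X\varrho_0)=0$ and
\[
\tr[X\Lambda(\varrho_0)]=\sum_K[\tau(XKK^\dagger)+\tau(XKHK^\dagger)].
\]
For the first term write $K_iK_i^\dagger=\openone+T_i$. The operator $T_i$ is Hermitian, with normalized trace norm at most $2\ell+2\ell^2\le4\ell$. Expanding as in Eq.~\eqref{eq:expand} writes $KK^\dagger$ as terms of weight at most one, plus $\binom n2$ products of Hermitian factors, each with $|\cdot|_1\le16\ell^2$. Since $w\ge2$, the former do not contribute. Hence
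\[
|\tau(XKK^\dagger)|\le8n^2\ell^2\omega(X).
\]
For the second term, the definition of $V$ gives $\tau(XH)=\tau(XL^{(1)}H)=0$. Therefore
\begin{align*}
\tau(XKHK^\dagger)={}&2\,{\rm Re}\Big[\bar\alpha\sum_{i<j}\tau(XR_{ij}H)\Big]\\
&+\sum_{i,j}\tau(XL_iHL_j^\dagger),
\end{align*}
which has modulus at most $2n^2\ell^2\beta(X,H)$. Summing over $K$, we obtain
\[
|\tr X[\Lambda(\varrho_0)-\varrho_0]|\le q\,\|X\|_*,
\]
where $\|X\|_*=8n^2[\omega(X)+\beta(X,H)]$ is a seminorm.

Now set
\[
\mathcal K=\{X\in V:\|X\|\le4\E\|G_0\|,\ \|X\|_*\le4\E\|G_0\|_*\}.
\]
By SM\,3 and the choice of $Z$, the two thresholds are at most $C_0$ and $\Gamma$ if $C_0$ is large enough. The Gaussian operator $G$ of Proposition~\ref{prop:rigid} has the law of the orthogonal projection of $G_0$ onto $V$, and this projection satisfies $\E[G_0|G]=G$. By Jensen's inequality, no seminorm has a larger mean at $G$ than at $G_0$. Markov's inequality then gives $\Pr(G\in\mathcal K)\ge1/2$. This completes the proof.

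\section{SM\,5: Information contained in the data}

Let $m'=\dim V\ge m/2$. For two independent unconditioned Gaussian operators, $|G_1-G_2|_2^2$ is $2/m$ times a $\chi^2$ variable with $m'$ degrees of freedom. The Chernoff bound shows that it is below $1/10$ with probability at most $(0.1\,e^{0.9})^{m'/2}\le e^{-m/3}$. Conditioning both operators on $\mathcal K$ costs at most a factor $4$. This gives the bound $e^{-m/4}$ for large $D$.

For Eq.~\eqref{eq:info} we compare mutual and Fisher information, following Refs.~\cite{aras,keskin}. In the coordinates $g_i$, the measure $\pi$ is a standard Gaussian conditioned on a convex set. It therefore satisfies the logarithmic Sobolev inequality ${\rm Ent}_\pi f\le\frac12\E_\pi(|\nabla f|^2/f)$~\cite{caffarelli}. Applying this to the likelihood of each record and summing over records gives
\[
I(G_1;\mathcal Y)\le\tfrac12\E_\pi\tr J ,
\]
where $J$ is the Fisher information matrix of $\mathcal Y$ with respect to the $g_i$. We bound $J$ in the standard way~\cite{fisher}, using $\partial_i\varrho_G=\delta E_i/(D\sqrt m)$ and $\varrho_G\ge\openone/(2D)$.

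For collective measurements, $J_{ii}$ is at most $N$ times the quantum Fisher information of one copy. The latter is at most $2D\tr(\partial_i\varrho_G)^2=2\delta^2/m$. Hence $\tr J\le2N\delta^2$.

For single-copy schemes, the conditional scores of successive rounds have mean zero, so their Fisher informations add, also for adaptive choices. Consider one round with measurement operators $M_y$, and put $\sigma_y=M_y/\tr M_y$. Sums over $y$ are to be read as integrals for continuous outcomes. The round contributes
\[
\sum_{y,i}\frac{[\tr(M_y\partial_i\varrho_G)]^2}{\tr(M_y\varrho_G)}\le\frac{2\delta^2}{m}\sum_y\frac{\tr M_y}D\sum_{|P|=w}[\tr(\sigma_yP)]^2 .
\]
The weights $\tr M_y/D$ sum to one. The inner sum is at most $D\tr\sigma_y^2\le D$ in general. If $\sigma_y$ is separable, it is at most $m\gamma^2$ by convexity and Eq.~\eqref{eq:diag}. Adding up the $N$ rounds proves Eq.~\eqref{eq:info}.

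\end{document}
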